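\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\En}{\widehat{\mathbb{E}}_n}

\title{Infinite Width as a Compactness Argument:\\
A Short Proof of the Variational Theorem for Neural LoFi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Low-Degree Filtering (Neural LoFi) builds a deep representation by
alternating a supervised spectral filter with a random nonlinear lift. Dandi,
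Vilucchio, Arnaboldi, Tabanelli and Krzakala showed that its features solve a
variational problem in a reproducing kernel Hilbert space (RKHS) and converge in
$L^2$ at infinite width. We give a short, elementary proof of this theorem. The
features are characterized by three polynomial identities in which the RKHS norm
does not appear, and these identities survive pointwise limits of the kernel.
This removes the dual eigenproblem, the matrix square roots, the pseudo-inverse
and the Davis--Kahan theorem from the original argument. The proof covers every
pseudo-Lipschitz activation, singular Gram matrices and eigenvalue clusters, and
the widths may grow at any relative speed.
\end{abstract}

\section{Introduction}

A wide layer of random features is described by a deterministic kernel
\cite{rahimi}, and so is a stack of such layers \cite{daniely,guth}. Neural LoFi,
proposed by Dandi et al.\ \cite{lofi} as a model of hierarchical feature
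learning, places a supervised step between the random layers. It diagonalizes a
label-weighted second moment and keeps the leading directions. These directions
are random, and they live in a space whose dimension grows with the width. The
main theorem of that work \cite[Theorem~1]{lofi} says that the \emph{functions}
they define maximize a correlation with the label over the unit sphere of an
RKHS, and that they converge to the maximizers for the limiting kernel.

The variational half of the theorem is linear algebra. The work lies in the
limit, because the Hilbert space changes with the width. The proof in
\cite[Appendix~G]{lofi}, the only one we know, transports the problem to $\R^n$.
A representer lemma leads to a generalized eigenproblem, which is symmetrized by
the square root of the Gram matrix. The Davis--Kahan theorem \cite{davis}
controls its eigenvectors, and a pseudo-inverse turns them back into functions.
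This last step is delicate, since the pseudo-inverse is discontinuous where the
rank drops. An induction then carries features, Gram matrices and kernel
sections through the layers. This raises a question:

\emph{Can the limit be taken directly on the features, with no change of
coordinates and no perturbation theory?}

In this work we show that it can. The proof rests on two observations. First,
eigenfunctions, their orthonormality and their completeness can all be expressed
by finite sums of function values. A pointwise limit of solutions is therefore a
solution, and Bolzano--Weierstrass supplies such limits. Second, the algorithm
only ever evaluates its kernels at points. Pointwise convergence is thus all
that one layer has to pass to the next, and the data distribution is needed
only once, at the end.

Section~\ref{sec:setup} states the theorem. Section~\ref{sec:lessons} compares
the two proofs, explains the hypotheses and discusses earlier work.
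Appendix~\ref{app:proof} contains the whole proof, which uses no result of
\cite{lofi}.

\section{Neural Low-Degree Filtering at finite and infinite width}
\label{sec:setup}

\subsection{Setup and algorithm}

Fix training data $(x_\mu,y_\mu)\in\R^d\times\R$, $\mu=1,\dots,n$. Let $\En$
denote the average over these data, and let $\rho$ be the law of a test input.
Starting from $z_0(x)=x$, layer $\ell$ of Neural LoFi
\cite[Algorithm~1]{lofi} performs two steps.

The \emph{filter} forms $\hat u=\En[y\,z_{\ell-1}]$ and
$\widehat C=\En[y\,z_{\ell-1}z_{\ell-1}^\top]$. It takes $v_0=\hat u/|\hat u|$
(we put $v_0=0$ if $\hat u=0$) and orthonormal eigenvectors
$v_1,\dots,v_{k_\ell}$ of $\widehat C$, in decreasing order of the modulus of the
eigenvalue. Signs and ties are settled by any measurable rule. The features are
\[
 \psi=\langle v_0,z_{\ell-1}(\cdot)\rangle,\qquad
 \varphi_j=\langle v_j,z_{\ell-1}(\cdot)\rangle,\qquad
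 g_\ell=(\psi,\varphi_1,\dots,\varphi_{k_\ell}).
\]
The \emph{lift} sets $z_\ell=p_\ell^{-1/2}\sigma(R_\ell\,g_\ell)$. The rows
$w_1,\dots,w_{p_\ell}$ of $R_\ell$ are i.i.d.\ with law $\pi_\ell$, independently
of the other layers. The kernel
$K_\ell(x,x')=\langle z_\ell(x),z_\ell(x')\rangle$ equals
$\kappa_\ell^{p_\ell}(g_\ell(x),g_\ell(x'))$, where
\[
 \kappa_\ell^{p}(a,b)=\frac1p\sum_{i=1}^p\sigma(w_i\cdot a)\,\sigma(w_i\cdot b),
 \qquad
 \kappa_\ell^{\infty}(a,b)=
 \mathbb E_{w\sim\pi_\ell}\bigl[\sigma(w\cdot a)\,\sigma(w\cdot b)\bigr].
\]

\subsection{Function-space formulation and main theorem}

For a positive semidefinite kernel $K$ with RKHS $\cH_K$, and for any function
$f:\R^d\to\R$, put
\begin{equation}\label{eq:uT}
 u_K=\frac1n\sum_{\mu=1}^n y_\mu K(\cdot,x_\mu),\qquad
 T_Kf=\frac1n\sum_{\mu=1}^n y_\mu f(x_\mu)K(\cdot,x_\mu).
\end{equation}
Both functions lie in $\cH_K$. On $\cH_K$ the operator $T_K$ is self-adjoint and
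has rank at most $n$.

\begin{definition}[Eigensystem]
An \emph{eigensystem} of $K$ is a list $(\lambda_j,\phi_j)_{j\le n}$ with
$|\lambda_1|\ge\dots\ge|\lambda_n|$, made of an orthonormal eigenbasis of
$T_K(\cH_K)$ with its eigenvalues, padded with pairs $(0,0)$. We set
$\lambda_j=0$ for $j>n$. The moduli $|\lambda_j|$ depend only on $K$.
\end{definition}

The statement in \cite{lofi} sends the last width $p_{\ell-1}$ to infinity, and
its proof sends all widths to infinity. We treat both limits together. Fix
$1\le s<\ell$, hold $R_1,\dots,R_{s-1}$ and $g_s$ fixed, and let
$p_s,\dots,p_{\ell-1}\to\infty$. The two cases just mentioned are $s=\ell-1$ and
$s=1$. The limiting objects are defined from $g_s^\infty=g_s$ by
\[
 K_r^\infty(x,x')=\kappa_r^\infty\bigl(g_r^\infty(x),g_r^\infty(x')\bigr),
 \qquad
 g_r^\infty=\bigl(u_K/\|u_K\|_{\cH_K},\,\phi_1,\dots,\phi_{k_r}\bigr)
 \quad(r>s),
\]
where the $\phi_j$ come from a fixed eigensystem of $K=K_{r-1}^\infty$. Let
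$\cO_r$ be the group of orthogonal maps of $\R^{k_r+1}$ that fix the first
coordinate and mix the others only within blocks of equal $|\lambda_j|$. When
these moduli are distinct, $\cO_r$ consists of sign changes.

\begin{assumption}[Activation and moments]\label{ass:mom}
For some $m\ge1$,
$|\sigma(t)-\sigma(t')|\le C(1+|t|+|t'|)^{m-1}|t-t'|$ for all $t,t'$. Each
$\pi_r$ has a finite moment of order $2m$, and $\rho$ has a finite moment of
order $2m^{\ell-1}$.
\end{assumption}

\begin{assumption}[Intermediate layers; void if $s=\ell-1$]\label{ass:mid}
For $s<r<\ell$, the kernel $K=K_{r-1}^\infty$ has $u_K\ne0$ and
$|\lambda_{k_r}|>|\lambda_{k_r+1}|$. Moreover, either $\pi_r$ is
$\cO_r$-invariant, as standard Gaussian and spherical weights are, or signs and
bases are fixed before the lift: $g_r$ is replaced by $Og_r$, where
$O\in\cO_r$ minimizes $\En|Og_r-g_r^\infty|^2$.
\end{assumption}

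These assumptions spell out the moment bounds, the layerwise separation and the
choice of signs and bases that the proof in \cite{lofi} invokes; see
Section~\ref{sec:hyp}.

\begin{theorem}[Variational characterization and infinite-width convergence
\cite{lofi}]\label{thm:main}
Let $\psi,\varphi_1,\dots,\varphi_{k_\ell}$ be the features of layer $\ell$, let
$\cH=\cH_{K_{\ell-1}}$, and let $k\le k_\ell$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textbf{Linear feature.} If $\hat u\neq0$, the maximizers of $|\En[yf]|$
over $\|f\|_{\cH}=1$ are exactly $\pm\psi$.

\item \textbf{Second-order features.} Suppose that $v_1,\dots,v_k$ lie in
$E=\operatorname{span}\{z_{\ell-1}(x):x\in\R^d\}$, which is automatic for nonzero
eigenvalues. Then $\varphi_k$ solves
\begin{equation}\label{eq:var}
 \max\bigl\{\,|\En[yf^2]|\;:\;\|f\|_{\cH}=1,\quad
 f\perp\varphi_1,\dots,\varphi_{k-1}\,\bigr\}.
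\end{equation}

\item \textbf{Infinite-width convergence.} Let Assumptions~\ref{ass:mom}
and~\ref{ass:mid} hold, and let $(\lambda_j^\infty,\phi_j^\infty)$ be an
eigensystem of $K_{\ell-1}^\infty$ with $\lambda_k^\infty\ne0$. Let $\mathcal M_k$
be the set of $k$-tuples of successive maximizers of \eqref{eq:var} for the
kernel $K_{\ell-1}^\infty$. Then
$(\phi_1^\infty,\dots,\phi_k^\infty)\in\mathcal M_k$ and, in probability as
$\min(p_s,\dots,p_{\ell-1})\to\infty$,
\begin{equation}\label{eq:conv}
 \inf_{(\phi_1,\dots,\phi_k)\in\mathcal M_k}\;
 \sum_{j=1}^k\|\varphi_j-\phi_j\|_{L^2(\rho)}\longrightarrow0 .
\end{equation}
If $|\lambda_k^\infty|$ differs from every other $|\lambda_j^\infty|$, then, after
fixing the sign,
\[
 \|\varphi_k-\phi_k^\infty\|_{L^2(\rho)}\longrightarrow0 .
\]
If $J\subset\{1,\dots,k\}$ is a separated cluster, meaning that
$|\lambda_i^\infty|\ne|\lambda_j^\infty|$ for $i\in J$ and $j\notin J$, then
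$\sum_{j\in J}\varphi_j\otimes\varphi_j\to
\sum_{j\in J}\phi_j^\infty\otimes\phi_j^\infty$ in $L^2(\rho\otimes\rho)$. Both
limits are again in probability.
\end{enumerate}
\end{theorem}

The last two conclusions are those of \cite{lofi}. Conclusion \eqref{eq:conv}
needs no gap between the nonzero eigenvalues at layer $\ell$, and it is what the
argument gives first.

\section{Lessons from the proof: pointwise identities and compactness}
\label{sec:lessons}

\subsection{Why pointwise convergence suffices}

Every eigensystem of $K$ satisfies, for all $i,j\le n$,
\begin{align}
 \lambda_j\,\phi_j(x)&=\frac1n\sum_{\mu}y_\mu\,\phi_j(x_\mu)\,K(x,x_\mu)
   \qquad(x\in\R^d),\tag{a}\label{eq:a}\\
 \lambda_j\,\delta_{ij}&=\frac1n\sum_{\mu}y_\mu\,\phi_i(x_\mu)\,\phi_j(x_\mu),
   \tag{b}\label{eq:b}\\
 \sum_j\lambda_j^2&=\frac1{n^2}\sum_{\mu,\nu}y_\mu y_\nu\,K(x_\mu,x_\nu)^2.
   \tag{c}\label{eq:c}
\end{align}
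Lemma~\ref{lem:id} shows that the converse holds too. Identity \eqref{eq:a} is
the eigenvalue equation, and it recovers a feature from its $n$ training values.
Identity \eqref{eq:b} expresses orthonormality in $\cH_K$ without mentioning its
inner product. Computing that inner product from training values is what would
otherwise require inverting the Gram matrix. Identity \eqref{eq:c} says that no
eigenvalue is missing, so that leading features remain leading in the limit.

\begin{center}
\emph{The selected features solve {\bf polynomial equations in point values},\\
and such equations are preserved by {\bf pointwise limits}.}
\end{center}

Table~\ref{tab:compare} lists what this replaces in the proof of part~(iii).
For parts~(i) and~(ii) we use Cauchy--Schwarz and Rayleigh's principle, as
\cite{lofi} does. Compactness gives no rate of convergence. The theorem asserts
none, although the Davis--Kahan step in \cite{lofi} does give a quantitative
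bound on the dual eigenvectors.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{.17\linewidth}p{.44\linewidth}p{.31\linewidth}@{}}
\toprule
Step & Proof in \cite{lofi} & Present proof\\
\midrule
Reduction & Representer lemma, generalized eigenproblem, square root of the Gram
matrix & Identities \eqref{eq:a}--\eqref{eq:c}\\
Spectral limit & Continuity of the square root, Davis--Kahan &
Bolzano--Weierstrass\\
Back to functions & Pseudo-inverse square root on a stable range &
Division by $\lambda_j$\\
Random lift & Law of large numbers in $L^2(\rho)$, conditionally on earlier
layers & Scalar strong law and a Lipschitz bound\\
Induction & Features and kernel sections in $L^2(\rho)$, Gram matrices in
operator norm & Kernels, pointwise\\
\bottomrule
\end{tabular}
\caption{\textbf{The two proofs of infinite-width convergence.}}
\label{tab:compare}
\end{table}

\subsection{The role of the hypotheses}\label{sec:hyp}

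Theorem~\ref{thm:main} states some conditions that are implicit in \cite{lofi}.
We explain here why they belong in the statement.

\paragraph{Moments ---}
The proof in \cite{lofi} assumes moment bounds without giving their orders. The
orders in Assumption~\ref{ass:mom} cannot be lowered for this class of
activations. Take $\sigma(t)=|t|^m$. Then $\kappa_r^\infty$ is finite everywhere
only if $\pi_r$ has a moment of order $2m$. Take also $d=1$, the data $(2,1)$ and
$(1,-1)$, Gaussian weights and $k_r=1$. By induction,
$K_r(x,x')=c_r|xx'|^{m^r}$ for $r\ge1$, where $c_r>0$ has an atomless law. At
layer $\ell$, the functions $\varphi_1\pm\phi_1^\infty$ are then almost surely
nonzero multiples of $|x|^{m^{\ell-1}}$. They belong to $L^2(\rho)$ only if $\rho$
has a moment of order $2m^{\ell-1}$. For Lipschitz activations,
Assumption~\ref{ass:mom} asks only for second moments.
Remark~\ref{rem:variants} covers activations that need less.

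\paragraph{Zero eigenvalues ---}
Zero must be counted in the rest of the spectrum, from which the selected
eigenvalues are separated. For example, let $\sigma(t)=t$ and let the width be
large. Once the nonzero eigenvalues are used up, the algorithm may return a unit
vector $v_k$ with $R_{\ell-1}^\top v_k=0$. Its feature vanishes identically, so it
neither has unit norm nor approximates a nonzero function. The same example
explains the condition $v_j\in E$ in part~(ii).

\paragraph{Intermediate layers ---}
Assumption~\ref{ass:mid} makes the limiting kernel well defined when several
widths grow. The condition $u_K\ne0$ allows the linear feature to be normalized.
The gap determines the retained subspace, and it is measured in modulus because
the filter orders by modulus. The last clause removes the dependence on signs
and bases. Ties within the retained subspace are allowed.

\subsection{Further related works}

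\paragraph{Neural LoFi ---}
The algorithm, the theorem and the plan of alternating a filter step with a lift
step in an induction over layers are due to \cite{lofi}. The sequel \cite{back}
proves a sequential width limit for a different model, a three-layer
continuous-time dynamics with backward coupling. It compares the finite and
limiting systems in a common Hilbert space and uses continuity of the filter.

\paragraph{Nystr\"om extension and compactness ---}
Identity \eqref{eq:a} is the Nystr\"om formula with signed weights, familiar from
kernel PCA \cite{kpca}. Bengio et al.\ \cite{bengio} pass to the limit in this
formula to identify limits of eigenfunctions as the sample grows. Obtaining
spectral convergence from compactness is also classical
\cite{anselone,luxburg}, and \eqref{eq:c} is the trace formula of
Hilbert--Schmidt theory. Our contribution is to use
\eqref{eq:a}--\eqref{eq:c} together as a description of the LoFi filter that is
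unaffected by the change of RKHS.

\paragraph{Random features and rainbow networks ---}
Lemma~\ref{lem:lift} is a standard uniform law of large numbers
\cite{jennrich}; see \cite{rahimi} for a quantitative version for Fourier
features. Kernel convergence through depth is proved for random networks in
\cite{daniely}, and for rainbow networks in \cite{guth}, where activations are
aligned by an orthogonal map before each layer. Error bounds for kernel PCA with
one layer of random features are given in \cite{lopez,sterge}.

\section{Conclusion}

The infinite-width limit of Neural LoFi follows from three identities for the
filter, the strong law for the lift, and one application of dominated
convergence. The argument uses that the training set is fixed. A limit in which
the sample size grows with the width would call for quantitative estimates in
place of compactness.

\newpage
\appendix

\section{The Neural LoFi kernel limit}\label{app:proof}

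\subsection{Preliminaries}

The RKHS $\cH_K$ is the Hilbert space of functions in which the sections
$K(\cdot,x)$ span a dense subspace and $\langle f,K(\cdot,x)\rangle=f(x)$
\cite{aronszajn}. For $f,h\in\cH_K$ this gives
\begin{equation}\label{eq:rep}
 \langle f,u_K\rangle=\En[yf],\qquad
 \langle f,T_Kh\rangle=\En[yfh],\qquad
 f(x)^2\le\|f\|^2K(x,x).
\end{equation}
Eigensystems exist by the finite-dimensional spectral theorem. They are unique
in the following sense:
\begin{equation}\label{eq:unique}
 \text{for $t>0$, the $\phi_j$ with $|\lambda_j|=t$ form an orthonormal basis of
 $\ker(T_K^2-t^2)$.}
\end{equation}

\subsection{Compactness of the filter}

\begin{lemma}[Three identities]\label{lem:id}
Let $\lambda_1,\dots,\lambda_n$ be real numbers with
$|\lambda_1|\ge\dots\ge|\lambda_n|$, and let $\phi_1,\dots,\phi_n$ be real
functions on $\R^d$, with $\phi_j=0$ whenever $\lambda_j=0$. They form an
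eigensystem of $K$ if and only if \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c}
hold.
\end{lemma}

\begin{proof}
Identity \eqref{eq:a} reads $T_K\phi_j=\lambda_j\phi_j$. If it holds, each
$\phi_j$ is either $0$ or $T_K\phi_j/\lambda_j$, and so lies in $\cH_K$. By
\eqref{eq:rep}, the right side of \eqref{eq:b} then equals
$\lambda_j\langle\phi_i,\phi_j\rangle$. Hence \eqref{eq:a} and \eqref{eq:b}
together say exactly that the $\phi_j$ with $\lambda_j\neq0$ are orthonormal
eigenfunctions. Since $T_K=\frac1n\sum_\mu y_\mu K(\cdot,x_\mu)\otimes
K(\cdot,x_\mu)$, the right side of \eqref{eq:c} is $\operatorname{tr}T_K^2$, the
sum of all squared eigenvalues with multiplicity. So \eqref{eq:c} then says
exactly that no nonzero eigenvalue is missing from the list.
\end{proof}

\begin{lemma}[Limits of eigensystems]\label{lem:filter}
Let $K^p\to K$ pointwise, and let $(\lambda_j^p,\phi_j^p)$ be eigensystems of the
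kernels $K^p$. There are a subsequence and an eigensystem $(\lambda_j,\phi_j)$ of
$K$ such that $\lambda_j^p\to\lambda_j$ for all $j$, and $\phi_j^p\to\phi_j$
pointwise whenever $\lambda_j\ne0$.
\end{lemma}

\begin{proof}
The numbers $\lambda_j^p$ are bounded by \eqref{eq:c}, and the numbers
$\phi_j^p(x_\mu)$ are bounded by \eqref{eq:rep}. Pass to a subsequence along which
these $n+n^2$ numbers converge, and let $\lambda_j=\lim\lambda_j^p$. If
$\lambda_j\neq0$, dividing \eqref{eq:a} by $\lambda_j^p$ shows that $\phi_j^p(x)$
converges for every $x$; call the limit $\phi_j(x)$. If $\lambda_j=0$, set
$\phi_j=0$. The ordering and \eqref{eq:c} pass to the limit. So do \eqref{eq:a}
and \eqref{eq:b} when all their indices have nonzero limiting eigenvalue, and
otherwise they read $0=0$. Lemma~\ref{lem:id} concludes.
\end{proof}

\subsection{Convergence of the lift}

\begin{lemma}[Uniform strong law]\label{lem:lift}
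Let $w_1,w_2,\dots$ be i.i.d.\ with law $\pi_r$. Under Assumption~\ref{ass:mom},
almost surely, $M_r=\sup_p\frac1p\sum_{i\le p}(1+|w_i|)^{2m}$ is finite and
$\kappa_r^p\to\kappa_r^\infty$ uniformly on bounded sets. In particular,
$\kappa_r^\infty$ is continuous.
\end{lemma}

\begin{proof}
Assumption~\ref{ass:mom} gives
\begin{equation}\label{eq:growth}
 |\sigma(w\cdot a)|\le C'(1+|w|)^m(1+|a|)^m .
\end{equation}
By the strong law of large numbers, almost surely $M_r<\infty$ and
$\kappa_r^p(a,b)\to\kappa_r^\infty(a,b)$ at all rational points $(a,b)$. On a ball
$B$, the supremum and the Lipschitz constant of $a\mapsto\sigma(w\cdot a)$ are
both at most $C_B(1+|w|)^m$ in modulus. All the $\kappa_r^p$, including
$\kappa_r^\infty$, are therefore $C_B^2M_r$-Lipschitz in each variable on
$B\times B$. Convergence on a dense set then implies uniform convergence there.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

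Write $z=z_{\ell-1}$ and $K=K_{\ell-1}$. The linear map
$v\mapsto\langle v,z(\cdot)\rangle$ sends $z(x)$ to $K(\cdot,x)$, and
$\langle z(x),z(x')\rangle=\langle K(\cdot,x),K(\cdot,x')\rangle$. It is
therefore an isometry of $E$ onto $\cH$, and it carries $\hat u$ to $u_K$ and
$\widehat C|_E$ to $T_K$. The range of $\widehat C$ lies in $E$. Hence, at every
layer, the features $\varphi_j$ with nonzero eigenvalue are the first functions of
an eigensystem of $K$.

\paragraph{Proof of part (i).}
We have $\psi=u_K/\|u_K\|$ and $\En[yf]=\langle f,u_K\rangle$. The claim is the
equality case of Cauchy--Schwarz.\qed

\paragraph{Proof of part (ii).}
Let $(\lambda_j,\phi_j)$ be an eigensystem of any kernel, and let $f$ be a unit
vector of its RKHS orthogonal to the $\phi_j$ with $j<k$. By \eqref{eq:rep} and
Bessel's inequality,
\begin{equation}\label{eq:rayleigh}
 |\En[yf^2]|=\Bigl|\sum_{k\le j\le n}\lambda_j\langle f,\phi_j\rangle^2\Bigr|
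 \le|\lambda_k| .
\end{equation}
By the isometry, $\varphi_1,\dots,\varphi_k$ are orthonormal and
$T_K\varphi_k=\lambda_k\varphi_k$. So $\varphi_k$ is feasible in \eqref{eq:var}
and attains this bound.\qed

If $\lambda_k\neq0$, equality in \eqref{eq:rayleigh} holds exactly when $f$ is an
eigenfunction with eigenvalue $|\lambda_k|$ or $-|\lambda_k|$. By induction on
$k$, the set $\mathcal M_k$ therefore consists of the first $k$ functions of the
eigensystems of $K_{\ell-1}^\infty$.

\paragraph{Proof of part (iii).}
For $s\le r<\ell$, realize $R_r$ as the first $p_r$ rows of one infinite i.i.d.\
sequence. This does not change the law of the features at given widths, so it is
enough to prove almost sure convergence. Fix an outcome for which
Lemma~\ref{lem:lift} holds at each of these layers. The rest of the proof is
deterministic. It suffices to show that every sequence of widths tending to
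infinity has a subsequence along which the conclusions hold, so we pass to
subsequences freely.

\emph{The kernels converge pointwise.} We show that $K_r\to K_r^\infty$ for
$r=s,\dots,\ell-1$. For $r=s$ this is Lemma~\ref{lem:lift}. Let $s<r<\ell$ and
suppose that $K_{r-1}\to K_{r-1}^\infty$. Both $u_K(x)$ and
$\|u_K\|^2=\En[y\,u_K]$ are finite linear combinations of values of $K$, and the
limiting norm is nonzero, so the linear feature converges pointwise. By
Lemma~\ref{lem:filter}, the $k_r$ second-order features converge to the first
$k_r$ functions of an eigensystem of $K_{r-1}^\infty$. By \eqref{eq:unique} and
the gap in Assumption~\ref{ass:mid},
\[
 g_r\longrightarrow Q\,g_r^\infty\quad\text{pointwise, for some }Q\in\cO_r .
\]
If $\pi_r$ is $\cO_r$-invariant, Lemma~\ref{lem:lift} gives
\[
 K_r(x,x')=\kappa_r^{p_r}\bigl(g_r(x),g_r(x')\bigr)\longrightarrow
 \kappa_r^\infty\bigl(Qg_r^\infty(x),Qg_r^\infty(x')\bigr)=K_r^\infty(x,x').
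\]
If instead $g_r$ is replaced by $Og_r$, we may assume that $O\to O_*\in\cO_r$.
Comparing $O$ with $Q^{-1}$ in the minimization gives
$O_*Qg_r^\infty=g_r^\infty$ on the training set. By \eqref{eq:b} the
second-order features are linearly independent there, so $O_*Q=I$. Thus
$Og_r\to g_r^\infty$, and Lemma~\ref{lem:lift} again gives $K_r\to K_r^\infty$.

\emph{The features converge in $L^2$.} Lemma~\ref{lem:filter}, applied to
$K_{\ell-1}\to K_{\ell-1}^\infty$, yields $(\phi_1,\dots,\phi_k)\in\mathcal M_k$
with $\varphi_j\to\phi_j$ pointwise for $j\le k$. At each layer $r<\ell$, the
bound $|v_j|\le1$ and \eqref{eq:growth} give
\[
 |g_r(x)|\le\sqrt{k_r+1}\;|z_{r-1}(x)|,\qquad
 |z_r(x)|\le C'\sqrt{M_r}\,\bigl(1+|g_r(x)|\bigr)^m ,
\]
where for a frozen layer $M_r$ is the average of $(1+|w_i|)^{2m}$ over its rows.
Iterating from $z_0(x)=x$,
\begin{equation}\label{eq:envelope}
 |\varphi_j(x)|\le|z_{\ell-1}(x)|\le A\,(1+|x|)^{m^{\ell-1}},
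\end{equation}
with $A$ independent of $p_s,\dots,p_{\ell-1}$. The right side is in $L^2(\rho)$,
so $\varphi_j\to\phi_j$ in $L^2(\rho)$ by dominated convergence. This proves
\eqref{eq:conv}. Finally, \eqref{eq:unique} shows that $\phi_k=\pm\phi_k^\infty$
when $|\lambda_k^\infty|$ is separated, and that
$\sum_{j\in J}\phi_j\otimes\phi_j=\sum_{j\in J}\phi_j^\infty\otimes\phi_j^\infty$
for a separated cluster $J$. The other two conclusions follow.\qed

\begin{remark}[Variants]\label{rem:variants}
The moment condition on $\rho$ is used only to integrate \eqref{eq:envelope}. For
bounded $\sigma$ it can be dropped, since $|z_{\ell-1}|\le\sup|\sigma|$. More
generally, \eqref{eq:a} writes $\varphi_j$ as a combination of the $n$ sections
$K_{\ell-1}(\cdot,x_\mu)$, with coefficients that converge along the subsequence.
Any hypothesis under which these sections converge in $L^2(\rho)$ can therefore
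replace it.

The linear feature is left unnormalized in the proof in \cite{lofi}, and is
omitted from $g_r$ in the kernel recursion stated there. The argument above
applies to both variants, and the condition $u_K\ne0$ is then unnecessary. In the
unnormalized variant, the convergent factor $\|u_K\|$ is absorbed into $A$.
\end{remark}

\end{document}
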